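\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\T{{\rm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Sharp Screening Rates]{Sharp Screening Rates for Divergence- or Rotation-free Gaussian Processes of Mat\'ern Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much is lost when a divergence- or rotation-free Gaussian process is predicted from only $k$ of $N$ observations. We consider kernels generated by a Mat\'ern-type potential and quasi-uniform sites in a bounded Lipschitz domain in two or three dimensions. For exact data, the integrated predictive variance increases by a fraction of exact order $1/k$, whether the nearest or the best $k$ sites are used. Moreover, the smallest Kullback--Leibler divergence attainable by a precision matrix with $kN$ nonzero blocks has exact order $N/k$. Both results hold for $k$ between a constant and a fixed fraction of $N$, and both have versions for noisy data.
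\end{abstract}

\maketitle

\section{Introduction}

The matrix-valued kernels of Narcowich and Ward \cite{NW} define Gaussian processes which respect the constraint $\nabla\cdot v=0$ or $\nabla\times v=0$. Le Gia, Sloan and Wendland \cite{LSW} develop the theory of these processes and estimate the error of the predictive mean. For the underlying approximation theory see \cite{Fuselier1,Fuselier2} and, more recently, \cite{SDL}. These results condition on all $N$ observations. For large $N$, one would rather predict from a few nearby sites, or approximate the inverse of the kernel matrix by a sparse matrix \cite{Vecchia}.

For scalar-valued processes, this is justified by the {\em screening effect} \cite{Stein}: given the nearby data, the distant data hardly matter. For Mat\'ern-type kernels of integer Sobolev order, the effect is exponentially strong on compact manifolds \cite{HNW}, on grids \cite{Bejancu} and under Dirichlet conditions \cite{SSO}. In the last setting, an inverse Cholesky factor with $O(N\log^d(N/\epsilon))$ nonzero entries achieves accuracy $\epsilon$, see \cite{SKO}.

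The closest work is that of Chen, Owhadi and Sch\"afer \cite{COS}, who extend this theory to observations of derivatives. They need function values to be observed as well, and they point out that their guarantee is otherwise lost. Our data consist only of derivatives of an unobserved potential. There are known obstructions to localized divergence-free wavelets \cite{Lemarie,BU}, while partition of unity methods for our kernels work well \cite{DFW}. We are not aware of a screening rate for these processes.

Our goal is to determine this rate. We assume a Mat\'ern-type potential whose fields have native Sobolev order $\tau>d/2$, not necessarily an integer, and quasi-uniform sites in a bounded Lipschitz domain in $\R^d$, $d=2,3$. For exact data and $k_0\le k\le c_0N$, we prove the following.
\begin{enumerate}
\item Prediction from the $k$ nearest sites increases the integrated predictive variance by a fraction of exact order $1/k$. No other choice of $k$ sites improves this order (Theorem \ref{thm:prediction}).
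\item The best Gaussian approximation of the data whose precision matrix has at most $kN$ nonzero blocks has Kullback--Leibler divergence of exact order $N/k$ (Theorem \ref{thm:precision}).
\end{enumerate}
Thus screening takes place, but at an algebraic rate which smoothness does not improve, and a bounded divergence requires a dense precision matrix. Both theorems cover noisy data, with a lower limit on $k$ that depends on the noise. We also show that a few linear combinations of the data recover almost all of the loss, simultaneously on a whole ball (Theorem \ref{thm:aggregated}).

Our upper bounds iterate a Caccioppoli inequality, an idea of Bebendorf and Hackbusch \cite{BH} which was applied to scalar radial basis functions in \cite{AFM}. The averaged decay that results is an analogue of the bounds on Green's functions in \cite{CGO}. The lower bounds rest on the observation that a slowly varying factor destroys the constraint, and that only data far apart can reveal this.

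\section{Gaussian Processes and Approximation}

We first collect the required material on kernels, sampling inequalities and potentials. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $B_t=B(0,t)$. The Sobolev--Slobodeckij seminorm of order $\tau$ on $G$ is $[f]_{\tau,G}$, and we omit $G=\R^d$.

\subsection{Divergence- and Rotation-Free Gaussian Processes}

\begin{assumption}\label{ass:kernel}
Let $d\in\{2,3\}$ and $\tau>d/2$. The domain $\cD\subseteq\R^d$ is bounded and has a Lipschitz boundary. The function $\Phi:\R^d\to\R$ is even, and its Fourier transform is smooth and satisfies
\begin{align}
c_1(1+|\omega|)^{-2\tau-2}&\le\widehat\Phi(\omega)\le c_2(1+|\omega|)^{-2\tau-2},\label{decay}\\
|D^\beta\widehat\Phi(\omega)|&\le C_\beta(1+|\omega|)^{-2\tau-2-|\beta|},\qquad\beta\in\N_0^d.\label{symbol}
\end{align}
The kernel $K(x,x')$ is either $(-\Delta I+\nabla\nabla^\T)\Phi(x-x')$ or $-\nabla\nabla^\T\Phi(x-x')$.
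\end{assumption}

This assumption is in force throughout. It includes the Mat\'ern potentials, $\widehat\Phi(\omega)=a_1(a_2+|\omega|^2)^{-\tau-1}$ with $a_1,a_2>0$. We call a field {\em admissible} if it is divergence-free for the first kernel, or rotation-free for the second.

By \cite{Fuselier2,LSW}, the reproducing kernel Hilbert space $\cH$ of $K$ consists of the admissible fields in $H^\tau(\R^d)^d$ with
\[
\|f\|_\cH^2=\int_{\R^d}w(\omega)|\widehat f(\omega)|^2d\omega<\infty,\qquad w(\omega)=\frac{(2\pi)^{-d/2}}{|\omega|^2\widehat\Phi(\omega)}.
\]
In particular, $[f]_\tau\le C\|f\|_\cH$. An admissible field with compact support has integral zero. Hence, conversely, $\|f\|_\cH\le C[f]_\tau$ for admissible $f\in H^\tau(\R^d)^d$ supported within distance one of $\cD$.

Let $v\sim{\rm GP}(0,K)$ be observed at $X=\{x_1,\ldots,x_N\}\subseteq\cD$ in the form $y_j=v(x_j)+\epsilon_j$, with independent errors $\epsilon_j\sim\cN(0,\sigma^2I)$, $\sigma\ge0$. The covariance and precision matrices of the data are
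\[
\Sigma=K(X,X)+\sigma^2I,\qquad\Theta=\Sigma^{-1},
\]
and $\Theta$ has blocks $\Theta_{ij}\in\R^{d\times d}$. For $\alpha\in\R^{dN}$ we put $u_\alpha=\sum_jK(\cdot,x_j)\alpha_j$, so that
\begin{equation}\label{reproduce}
\langle u_\alpha,f\rangle_\cH=\sum_j\alpha_j\cdot f(x_j),\qquad
\|\alpha\|_\Sigma^2:=\alpha^\T\Sigma\alpha=\|u_\alpha\|_\cH^2+\sigma^2|\alpha|^2.
\end{equation}
The predictive mean is $Qy:=u_{\Theta y}=\sum_jU_jy_j$. The matrix-valued weights $U_j$ are the cardinal functions if $\sigma=0$. For $S\subseteq X$, let $K_S$ denote the predictive covariance given the data on $S$.

\begin{lemma}\label{lem:difference}
Let $\alpha^{(1)},\alpha^{(2)},\ldots$ be a $\Sigma$-orthonormal basis of
\[
Z_S=\{\alpha\in\R^{dN}:u_\alpha(x_j)=-\sigma^2\alpha_j\mbox{ for all }x_j\in S\}.
\]
Then $K_S(x,x')-K_X(x,x')=\sum_lu_{\alpha^{(l)}}(x)u_{\alpha^{(l)}}(x')^\T$. If the data on $S$ are supplemented by $\alpha^{(l)}\cdot y$, $l\le n$, then the first $n$ terms drop out.
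\end{lemma}

\begin{proof}
The definition of $Z_S$ says that $(\Sigma\alpha)_j=0$ for $x_j\in S$. Hence the $\alpha^{(l)}\cdot y$ are independent standard normal variables, independent of the data on $S$. Together with these data they determine $y$, and their covariances with $v(x)$ are $u_{\alpha^{(l)}}(x)$.
\end{proof}

\subsection{Sampling Inequalities}

Let $\rho\ge1$. We call $X$ an {\em $(h,\rho)$-design} if its fill distance $\sup_{x\in\cD}\min_j|x-x_j|$ is at most $h$ and its separation radius $\frac12\min_{i\ne j}|x_i-x_j|$ is at least $h/\rho$. We then put
\begin{equation}\label{scales}
\lambda=h^{2\tau-d}+\sigma^2,\qquad\delta=(\lambda h^d)^{1/(2\tau)}\ge h,\qquad\kappa=(\delta/h)^d.
\end{equation}
Here, $\delta$ is the length that the data resolve. For exact data, $\delta=h$ and $\kappa=1$.

From now on, $X$ is an $(h,\rho)$-design and $\delta$ is sufficiently small. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\cD$, $\Phi$ and $\rho$. Constants $C_m$ may also depend on $m$. We have $N\asymp h^{-d}$, and a ball of radius $s\ge h$ contains at most $C(s/h)^d$ sites.

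We use the Lipschitz boundary in the following form. There are $\theta\in(0,1/8]$ and $r_0\in(0,1]$ such that, for $z\in\overline\cD$ and $0<r\le r_0$, some ball $B^*$ of radius $\theta r$ satisfies
\begin{equation}\label{geometry}
\operatorname{conv}(\{x\}\cup B^*)\subseteq\cD\cap B(z,r/2)\quad\mbox{for all }x\in\cD\cap B(z,3\theta r).
\end{equation}
Indeed, away from the boundary we center $B^*$ at $z$. Where $\cD$ lies above a Lipschitz graph, we center it at height $r/4$ above $z$.

\begin{lemma}\label{lem:sampling}
There is a constant $C_0$ such that, for $x\in\cD$, $0<s\le r_0$ and $f$ of class $H^\tau$ on the respective ball,
\begin{align}
|f(x)|&\le C\Big(\max_{X\cap B(x,C_0h)}|f|+h^{\tau-d/2}[f]_{\tau,B(x,C_0h)}\Big),\label{sampling}\\
|f(x)|&\le Cs^{-d/2}\big(\|f\|_{L_2(\cD\cap B(x,s))}+s^\tau[f]_{\tau,B(x,s)}\big).\label{trace}
\end{align}
Consequently, with $\|f\|_X^2=\sum_j|f(x_j)|^2$,
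\begin{equation}\label{sampling2}
\|f\|_{L_2(\cD)}\le C\big(h^{d/2}\|f\|_X+h^\tau[f]_\tau\big),\qquad f\in H^\tau(\R^d)^d.
\end{equation}
\end{lemma}

\begin{proof}
By the Bramble--Hilbert lemma \cite{DS} and Sobolev embedding, a polynomial of degree less than $\tau$ approximates $f$ uniformly on $B(x,s)$ within $Cs^{\tau-d/2}[f]_{\tau,B(x,s)}$. It thus suffices to consider such polynomials. For these, \eqref{sampling} follows from local polynomial reproduction \cite[Theorem 3.14]{Wendland}, and \eqref{trace} holds because $\cD\cap B(x,s)$ contains a ball of radius $\theta s$. Squaring and integrating \eqref{sampling} gives \eqref{sampling2}.
\end{proof}

Fix a matrix field $b\in C_c^\infty(B_{1/2})^{d\times d}$ with admissible columns and $b(0)=I$, obtained by cutting off linear potentials. For $y\in\R^{dN}$, the field $Ey=\sum_jb(\rho(\cdot-x_j)/h)y_j$ is admissible and interpolates $y$. Its terms have disjoint supports, so interpolation between integer orders gives
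\begin{equation}\label{bump}
\|Ey\|_{H^\tau(\R^d)}\le Ch^{d/2-\tau}|y|.
\end{equation}
The next lemma contains standard consequences, compare \cite{Fuselier2,LSW}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item We have $\lambda_{\min}(\Sigma)\ge c\lambda$.
\item If $f\in H^\tau(\R^d)^d$ and $y=f|X$, then
\[
\|f-Qy\|_{L_2(\cD)}\le C\delta^\tau\big((y^\T\Theta y)^{1/2}+[f]_\tau\big).
\]
If $f\in\cH$, then also $y^\T\Theta y\le\|f\|_\cH^2$.
\item We have $\sum_j|U_j(x)|^2\le C/\kappa$ on $\cD$, and $\sum_{j\ne i}|\lambda\Theta_{ij}|^2\le C/\kappa$ for each $i$.
\item We have $\int_\cD\tr K_X(x,x)\,dx\asymp\delta^{2\tau-d}=\lambda/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The smallest squared norm of an interpolant of $y$ in $\cH$ is $y^\T K(X,X)^{-1}y$. This gives the last claim in (2) and, with \eqref{bump}, also (1). For the first claim in (2), put $\alpha=\Theta y$. Then $f-Qy$ has the values $\sigma^2\alpha$ on $X$ and $\|\alpha\|_\Sigma^2=y^\T\Theta y$, so the claim follows from \eqref{sampling2}.

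For any $y$ we have $\|Qy\|_X\le|y|$ and $[Qy]_\tau\le C\lambda^{-1/2}|y|$. Thus \eqref{sampling2}, followed by \eqref{trace} with $s=\delta$, yields $|Qy(x)|\le C\kappa^{-1/2}|y|$. This is the first bound in (3). If $\sigma^2\le h^{2\tau-d}$, then $\kappa\le2$ and the second bound follows from (1). Otherwise $\lambda\le2\sigma^2$, and we use $\sigma^2\Theta_{ij}=-U_j(x_i)$ for $i\ne j$.

Finally, $K_X$ is the reproducing kernel for the squared norm $\|f\|_\cH^2+\sigma^{-2}\|f\|_X^2$, where $\sigma=0$ means that $f|X=0$ is imposed. Hence $\|K_X(x,x)\|_2$ is the maximum of $|f(x)|^2$ on the corresponding unit ball. The upper bound in (4) again follows from \eqref{sampling2} and \eqref{trace}. For the lower bound we test with a column of $b((\cdot-x)/s)$. If $\sigma^2>h^{2\tau-d}$, we take $s=\delta$. Otherwise we take $s=ch$, with $c$ so small that $B(x,s)$ misses $X$ for all $x$ in a set of measure at least $|\cD|/2$.
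\end{proof}

\subsection{Potentials and Compact Embeddings}

Let $L$ be the gradient in the rotation-free case. In the divergence-free case, let it be the rotated gradient if $d=2$ and the curl if $d=3$. Every field $L\psi$ is admissible. Conversely, we have the following result of Costabel and McIntosh \cite[Section 3]{CM} on the regularized Poincar\'e operator.

\begin{proposition}\label{prop:potential}
Let $B^*\subseteq B_1$ be a ball of radius $\theta$. There is a linear operator $\cR$, bounded from $H^s(B_1)^d$ to $H^{s+1}(B_1)$ for every $s\ge0$, such that $L\cR f=f$ for admissible $f$. The values of $\cR f$ on an open set $G\subseteq B_1$ depend only on the values of $f$ on the union of the sets $\operatorname{conv}(\{x\}\cup B^*)$, $x\in G$.
\end{proposition}

Here $\cR f$ is vector-valued if $L$ is the curl. By translation, the bounds are uniform in the position of $B^*$.

We also need a quantitative form of Rellich's theorem. For a fixed ball $B$, $s>t\ge0$ and $0<\eta\le1$, there is a subspace of $H^s(B)$ of codimension at most $C\eta^{-d}$ on which
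\begin{equation}\label{width}
\|f\|_{H^t(B)}\le C\eta^{s-t}\|f\|_{H^s(B)},
\end{equation}
where $C$ may depend on $s$ and $t$. To see this, extend $f$ linearly and boundedly to a torus and require its Fourier coefficients of frequency at most $1/\eta$ to vanish.

\section{The Influence of Distant Data}

In this section, we show that the data outside a ball act on its inner half through a bounded number of significant modes. We then show that this action is present at every scale above $\delta$.

\subsection{Upper Bounds}

We write $Z(z,r)$ for the space $Z_S$ with $S=X\cap B(z,r)$, equipped with $\|\cdot\|_\Sigma$. For a given $\alpha$, let $|\alpha|_B^2=\sum_{x_j\in B}|\alpha_j|^2$ and
\[
M(z,r)^2=[u_\alpha]_{\tau,B(z,r)}^2+\sigma^2|\alpha|_{B(z,r)}^2\le C\|\alpha\|_\Sigma^2.
\]
If $\alpha\in Z(z,r)$, $x\in\cD$ and $B(x,C_0h)\subseteq B(z,r)$, then \eqref{sampling} gives
\begin{equation}\label{pointwise}
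|u_\alpha(x)|\le C\lambda^{1/2}M(x,C_0h).
\end{equation}

\begin{lemma}\label{lem:caccioppoli}
Let $z\in\overline\cD$, $C\delta\le r\le r_0$, $m\in\N$ and $0<\eta\le1$. There is a subspace of $Z(z,r)$ of codimension at most $C_m\eta^{-d}$ on which
\begin{align}
\lambda^{1/2}|\alpha|_{B(z,r/4)}&\le C_m\big(M(z,r)+\eta^m\|\alpha\|_\Sigma\big),\label{coefficients}\\
M(z,\theta r)&\le C_m\big(\eta^{1/2}M(z,r)+\eta^{m/2}\|\alpha\|_\Sigma\big).\label{gain}
\end{align}
\end{lemma}

\begin{proof}
{\em Scaling.} We pass to the variable $(x-z)/r$, divide $h$ and $\delta$ by $r$, multiply all fields and $\sigma$ by $r^{d/2-\tau}$, and multiply $\alpha$ by $r^{\tau-d/2}$. This preserves \eqref{reproduce}, \eqref{scales}, the definition of $Z(z,r)$, the estimates \eqref{trace}, \eqref{bump}, \eqref{pointwise} and both assertions. The weight of $\cH$ becomes $w_r(\omega)=r^{2\tau}w(\omega/r)$. Uniformly in $r\le1$, we have $w_r\ge c|\omega|^{2\tau}$ and
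\[
w_r\le C|\omega|^{-2}\quad(|\omega|\le2),\qquad
|D^\beta w_r|\le C_\beta'|\omega|^{2\tau-|\beta|}\quad(|\omega|\ge1).
\]
The ball is now $B_1$, and $h\le\delta\le\min\{\theta,1/(2C_0)\}$ if the constant in the lemma is large enough.

Put $u=u_\alpha$ and $M=M(0,1)$. Integrating the square of \eqref{pointwise}, we find
\begin{equation}\label{small}
\|u\|_{L_2(\cD\cap B_{1/2})}\le C\delta^\tau M.
\end{equation}
As $\cD\cap B_{1/2}$ contains the ball $B^*$ from \eqref{geometry}, the Bramble--Hilbert lemma yields
\begin{equation}\label{growth}
\|u\|_{H^\tau(B_1)}\le CM,\qquad\|u\|_{L_2(B_t)}\le Ct^{2\tau+d}\|\alpha\|_\Sigma\quad(t\ge1).
\end{equation}

{\em Localizing the inner product.} Choose smooth, even cut-off functions with values in $[0,1]$: $\varphi\in C_c^\infty(B_2)$ equal to one on $B_1$, $\widetilde\chi\in C_c^\infty(B_1)$ equal to one on $B_{3/4}$, and $\chi\in C_c^\infty(B_{2\theta})$ equal to one on $B_\theta$. Let $T$ be the Fourier multiplier with symbol $(1-\varphi)w_r$.

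These symbols form a bounded set in the class $S^{2\tau}$. Hence, uniformly in $r$, the operators $T:H^\tau\to H^{-\tau}$ and $\chi T-T\chi:H^{\tau-1}\to H^{-\tau}$ are bounded. Moreover, outside $B_{1/4}$ the convolution kernel of $T$ is smooth and decays rapidly with all its derivatives, see \cite[Chapter VI]{EMStein}.

An admissible $f\in H^\tau(\R^d)^d$ supported in $B_{1/2}$ has integral zero. Therefore \eqref{reproduce} becomes
\begin{equation}\label{local}
\sum_j\alpha_j\cdot f(x_j)=\langle T(\widetilde\chi u),f\rangle+\int F\cdot f\,dx,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the duality pairing and
\[
F(x)=T((1-\widetilde\chi)u)(x)+(2\pi)^{-d/2}\int\varphi(\omega)w_r(\omega)\widehat u(\omega)(e^{ix\cdot\omega}-1)\,d\omega.
\]
We have $\|F\|_{H^m(B_{1/2})}\le C_m\|\alpha\|_\Sigma$. For the first term, this follows from \eqref{growth} and the decay of the kernel. For the second, it follows from the Cauchy--Schwarz inequality and $\int_{B_2}w_r|\omega|^2d\omega\le C$.

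{\em Choosing the subspace.} Let $\psi=\cR u$ and $\psi_0=\cR(1_{\cD\cap B_{1/2}}u)$. By \eqref{geometry}, these potentials agree on $\cD\cap B_{3\theta}$. By \eqref{small}, $\|\psi_0\|_{H^1(B_1)}\le C\delta^\tau M$. The functions $u$, $\psi_0$ and $F$ depend linearly on $\alpha$. Three applications of \eqref{width} thus give a subspace of the stated codimension on which
\begin{equation}\label{three}
\begin{gathered}
\|u\|_{H^{\tau-1}(B_1)}\le C\eta M,\qquad\|\psi\|_{L_2(\cD\cap B_{3\theta})}\le C\eta\delta^\tau M,\\
\|F\|_{L_2(B_{1/2})}\le C_m\eta^m\|\alpha\|_\Sigma.
\end{gathered}
\end{equation}
Here we have used $\tau>1$. The first bound also gives $\|\psi\|_{H^\tau(B_1)}\le C\eta M$.

{\em Testing.} First take $f=Ey$ in \eqref{local}, where $y_j=\alpha_j$ for $x_j\in B_{1/4}$ and $y_j=0$ otherwise. By \eqref{bump}, \eqref{growth} and \eqref{three},
\[
h^{\tau-d/2}|\alpha|_{B_{1/4}}\le C_m(M+\eta^m\|\alpha\|_\Sigma).
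\]
As also $\sigma|\alpha|_{B_{1/4}}\le M$, this proves \eqref{coefficients}.

Next take $f=L(\chi^2\psi)=\chi^2u+p$. The remainder $p$ is supported in $B_{2\theta}$ and consists of products of $\psi$ with first derivatives of $\chi^2$. Hence $\|p\|_{H^\tau}\le C\eta M$. Moreover, \eqref{trace} with $s=h$ shows
\[
\|p\|_X\le Ch^{-d/2}\big(\|\psi\|_{L_2(\cD\cap B_{3\theta})}+h^\tau[\psi]_{\tau,B_1}\big)\le C\eta\lambda^{1/2}M.
\]
Since $u(x_j)=-\sigma^2\alpha_j$ in $B_1$, equation \eqref{local} now reads
\begin{align*}
&\langle T(\chi u),\chi u\rangle+\sigma^2\sum_j\chi(x_j)^2|\alpha_j|^2\\
&\quad=\sum_j\alpha_j\cdot p(x_j)-\langle(\chi T-T\chi)(\widetilde\chi u),\chi u\rangle
-\langle T(\widetilde\chi u),p\rangle-\int F\cdot f\,dx.
\end{align*}
By \eqref{coefficients}, \eqref{growth} and \eqref{three}, each term on the right is bounded by $C_m(\eta M^2+\eta^m\|\alpha\|_\Sigma^2)$. Finally,
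\[
\|\chi u\|_{H^\tau}^2\le C\langle T(\chi u),\chi u\rangle+C\|\chi u\|_{L_2}^2
\]
and $\|\chi u\|_{L_2}\le C\eta M$. This gives \eqref{gain}.
\end{proof}

The important point in the next result is that its constants do not depend on the number of sites in the ball.

\begin{proposition}\label{prop:singular}
Let $m\in\N$, $z\in\overline\cD$, $C_m\delta\le r\le r_0$ and $G=\cD\cap B(z,r/2)$. Let $Y\subseteq G$ have separation radius at least $h/\rho$. Consider the operators which map $\alpha\in Z(z,r)$ to
\[
\delta^{-\tau}u_\alpha|G\in L_2(G)^d,\qquad\lambda^{-1/2}u_\alpha|Y,\qquad\lambda^{1/2}(\alpha_j)_{x_j\in G},
\]
the last two with Euclidean norms. The $n$-th singular value of each is at most $C_mn^{-m}$. In particular, their Hilbert--Schmidt norms are at most $C$ whenever $C\delta\le r\le r_0$.
\end{proposition}

\begin{proof}
The operator norms are bounded by \eqref{pointwise} and Lemma \ref{lem:basic}(1). Let $m'=2dm$ and $r'=\theta^{m'}r/2$. For $z'\in G$ we have $Z(z,r)\subseteq Z(z',s)$ for all $s\le r/2$. We apply Lemma \ref{lem:caccioppoli}, with $m'$ in place of $m$, at the radii $r/2,\theta r/2,\ldots,r'$ and intersect the subspaces. On the intersection,
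\[
M(z',r')+\lambda^{1/2}|\alpha|_{B(z',r'/4)}\le C_m\eta^{dm}\|\alpha\|_\Sigma.
\]
We cover $G$ by at most $C_m$ balls $B(z',r'/4)$ and intersect again. Integrating the square of \eqref{pointwise}, or summing it over $Y$, shows that all three operators have norm at most $C_m\eta^{dm}$ on a subspace of codimension at most $C_m\eta^{-d}$. As $\eta\in(0,1]$ is arbitrary, the min-max principle gives the claim.
\end{proof}

We can treat the weights and the precision matrix together. We define a measure $\mu$ on $\cD$ and a matrix-valued function $A$ on $\cD\times X$ in either of two ways.
\begin{enumerate}
\item[(a)] Let $d\mu=h^{-d}dx$ and $A(x,x_j)=U_j(x)$.
\item[(b)] Let $\mu$ be the counting measure on $X$, let $A(x_i,x_j)=\lambda\Theta_{ij}$ for $i\ne j$, and let $A=0$ elsewhere.
\end{enumerate}
Let $\nu$ be the product of $\mu$ with the counting measure on $X$, and let $P_s=\{(x,x')\in\cD\times X:|x-x'|\le s\}$. In both cases, $\mu(\cD)\asymp h^{-d}$ and
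\begin{equation}\label{volume}
\nu(P_s)\le Cs^dh^{-2d},\qquad s\ge h.
\end{equation}

\begin{corollary}\label{cor:tail}
In both cases, for $\delta\le s\le r_0$,
\[
\int_{(\cD\times X)\setminus P_s}|A|^2d\nu\le Cs^{-d},\qquad\int_{P_s}|x-x'|\,|A|\,d\nu\le Csh^{-d}.
\]
\end{corollary}

\begin{proof}
Lemma \ref{lem:basic}(3) gives $\int|A|^2d\nu\le C\delta^{-d}$, which proves the first bound for $s\le C\delta$. For larger $s$, put $r=s/2$. If $y$ vanishes on $X\cap B(z,r)$, then $\Theta y\in Z(z,r)$ and $\|\Theta y\|_\Sigma\le C\lambda^{-1/2}|y|$. We compose this map with the first or third operator of Proposition \ref{prop:singular}. Taking Hilbert--Schmidt norms and using $\delta^{2\tau}=\lambda h^d$, we obtain
\[
\int_{\cD\cap B(z,r/2)}\sum_{x_j\notin B(z,r)}|A(x,x_j)|^2d\mu(x)\le C.
\]
Covering $\cD$ by $Cr^{-d}$ balls $B(z,r/2)$ proves the first bound.

For the second, split $P_s$ into dyadic shells $P_t\setminus P_{t/2}$ and a core $P_t$ with $\delta\le t<2\delta$. On each piece, $\int|A|^2d\nu\le Ct^{-d}$. By \eqref{volume} and the Cauchy--Schwarz inequality, the piece contributes at most $Cth^{-d}$.
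\end{proof}

\subsection{Lower Bounds}

The constraint forces the second bound of Corollary \ref{cor:tail} to be attained.

\begin{lemma}\label{lem:mass}
In both cases, for $C\delta\le r\le c$,
\[
\int_{P_r}|x-x'|\,|A|\,d\nu\ge crh^{-d}.
\]
\end{lemma}

\begin{proof}
Let $e_1,e_2$ be the first two unit vectors and $g_0(x)=b(x)(e_1+e_2)$. This field is admissible, but the divergence, respectively the rotation, of $g_0(x)\sin(e_1\cdot x)$ is nonzero at the origin. Hence there is a test field $\zeta_0\in C_c^\infty(B_{1/2})^d$ which is $L_2$-orthogonal to all admissible fields and satisfies $\int\zeta_0\cdot g_0\sin(e_1\cdot x)\,dx=1$.

Let $B=B(z,r/2)\subseteq\cD$. Put $g=g_0((\cdot-z)/r)$, $\zeta=\zeta_0((\cdot-z)/r)$ and $\phi(x)=e_1\cdot(x-z)/r$. Let $y^0$, $y^s$ and $y^c$ be the values of $g$, $g\sin\phi$ and $g\cos\phi$ on $X$. Both $\|g\|_\cH$ and $[g\sin\phi]_\tau$ are at most $Cr^{d/2-\tau}$. As $Qy^s$ is admissible,
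\begin{equation}\label{defect}
\int\zeta\cdot(g\sin\phi-Qy^s)\,dx=r^d.
\end{equation}

In case (a), Lemma \ref{lem:basic}(2) gives $\|g-Qy^0\|_{L_2(\cD)}\le C(\delta/r)^\tau r^{d/2}$. For large $r/\delta$, we may therefore replace $g$ by $Qy^0$ in \eqref{defect} and find
\[
\frac{r^d}2\le\int\zeta(x)\cdot\sum_jU_j(x)g(x_j)\big(\sin\phi(x)-\sin\phi(x_j)\big)dx.
\]
This implies
\begin{equation}\label{oneball}
\int_{B\times(X\cap B)}|x-x'|\,|A|\,d\nu\ge cr(r/h)^d.
\end{equation}

In case (b), \eqref{defect} and Lemma \ref{lem:basic}(2) give
\[
r^d\le Cr^{d/2}\delta^\tau\Big(\big((y^s)^\T\Theta y^s\big)^{1/2}+r^{d/2-\tau}\Big).
\]
For large $r/\delta$, it follows that $(y^s)^\T\Theta y^s\ge cr^d\delta^{-2\tau}$, whereas $(y^0)^\T\Theta y^0\le Cr^{d-2\tau}$. Consequently,
\begin{align*}
cr^d\delta^{-2\tau}&\le(y^s)^\T\Theta y^s+(y^c)^\T\Theta y^c-(y^0)^\T\Theta y^0\\
&=\sum_{i,j}g(x_i)^\T\Theta_{ij}g(x_j)\big(\cos(\phi(x_i)-\phi(x_j))-1\big).
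\end{align*}
The last identity is a discrete form of the IMS localization formula. Multiplying by $\lambda=\delta^{2\tau}h^{-d}$ again gives \eqref{oneball}.

In both cases, we sum \eqref{oneball} over $cr^{-d}$ disjoint balls in $\cD$.
\end{proof}

Together with the upper bounds, this shows that no sparse set of pairs carries all of the interaction.

\begin{proposition}\label{prop:sparse}
There is a constant $C_*$ with the following property. Let $\kappa\le k\le cN$ and $r=C_*k^{1/d}h$. In both cases, every measurable $\Gamma\subseteq\cD\times X$ with $\nu(\Gamma)\le k\mu(\cD)$ satisfies
\[
\int_{P_r\setminus\Gamma}|A|\,d\nu\ge ch^{-d}.
\]
\end{proposition}

\begin{proof}
Let $0<\varepsilon<1$ and $C_*\ge1/\varepsilon$, so that $\varepsilon r\ge\delta$. By Corollary \ref{cor:tail}, the set $P_{\varepsilon r}$ contributes at most $C\varepsilon rh^{-d}$ to the integral in Lemma \ref{lem:mass}. By the same corollary, $\Gamma\cap(P_r\setminus P_{\varepsilon r})$ contributes at most
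\[
Cr(\varepsilon r)^{-d/2}(kh^{-d})^{1/2}=C(\varepsilon C_*)^{-d/2}rh^{-d}.
\]
We choose first $\varepsilon$ small and then $C_*$ large, so that Lemma \ref{lem:mass} applies for $k\le cN$ and the two contributions make up at most half of its lower bound. The other half comes from $P_r\setminus\Gamma$, where $|x-x'|\le r$.
\end{proof}

\section{Error Analysis}

We now turn to the two ways of neglecting distant data, under the following assumption on their number.

\begin{assumption}\label{ass:design}
The set $X\subseteq\cD$ has fill distance $h$ and mesh ratio at most $\rho$. The noise level is $\sigma\ge0$, and the integer $k$ satisfies
\[
k_0\kappa\le k\le c_0N,\qquad\kappa=(1+\sigma^2h^{d-2\tau})^{d/(2\tau)}.
\]
Here, $k_0$ is sufficiently large and $c_0>0$ is sufficiently small, depending only on $\cD$, $\Phi$ and $\rho$.
\end{assumption}

This implies $\delta^d=\kappa h^d\le Cc_0/k_0$, so that $\delta$ is as small as was required above.

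\subsection{Error Analysis for Local Prediction}

The loss at $x$ from using only the sites in $S$ is $\tr(K_S(x,x)-K_X(x,x))$. It equals the mean square distance between the two predictive means. Let $e_k^{\rm near}(x)$ be this loss for the $k$ sites nearest to $x$, with ties broken by index. Let $e_k^{\rm best}(x)$ be its minimum over all $S\subseteq X$ with at most $k$ elements.

\begin{theorem}[Prediction from $k$ Sites]\label{thm:prediction}
Under Assumptions \ref{ass:kernel} and \ref{ass:design},
\[
c\,\frac{h^{2\tau-d}+\sigma^2}k\le\int_\cD e_k^{\rm best}dx\le\int_\cD e_k^{\rm near}dx\le C\,\frac{h^{2\tau-d}+\sigma^2}k.
\]
Relative to $\int_\cD\tr K_X(x,x)\,dx$, both losses have exact order $\kappa/k$. For exact data, this is $1/k$.
\end{theorem}

\begin{proof}
Choose $r=ck^{1/d}h$ such that every ball of radius $2r$ contains at most $k$ sites. Assumption \ref{ass:design} ensures $C\delta\le r\le r_0$. Let $z\in\overline\cD$ and $S=X\cap B(z,r)$. For $x\in B(z,r/2)$, the set $S$ is contained in the $k$ sites nearest to $x$. Hence Lemma \ref{lem:difference} and Proposition \ref{prop:singular} give
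\[
\int_{\cD\cap B(z,r/2)}e_k^{\rm near}dx\le\sum_l\|u_{\alpha^{(l)}}\|_{L_2(\cD\cap B(z,r/2))}^2\le C\delta^{2\tau}.
\]
Covering $\cD$ by $Cr^{-d}$ such balls yields the bound $C\delta^{2\tau}r^{-d}\le C\lambda/k$.

For the lower bound, let $S(x)$ be a minimizing set. It can be chosen measurably, as there are finitely many continuous candidates for the loss. The difference of the two predictive means at $x$ is linear in the data, and the coefficient of $y_j$ is $U_j(x)$ whenever $x_j\notin S(x)$. By Lemma \ref{lem:basic}(1),
\[
e_k^{\rm best}(x)\ge c\lambda\sum_{x_j\notin S(x)}|U_j(x)|^2.
\]
We apply Proposition \ref{prop:sparse} in case (a) to $\Gamma=\{(x,x'):x'\in S(x)\}$. With its radius $r$, the Cauchy--Schwarz inequality and \eqref{volume} give
\[
\int_\cD e_k^{\rm best}dx\ge c\lambda h^d\int_{P_r\setminus\Gamma}|A|^2d\nu\ge c\lambda h^d\,\frac{h^{-2d}}{\nu(P_r)}\ge c\,\frac\lambda k.
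\]
The relative statement follows from Lemma \ref{lem:basic}(4).
\end{proof}

\begin{remark}
The theorem concerns the loss integrated over $\cD$, and we make no pointwise claim. Both of its bounds use \eqref{symbol}, which excludes Wendland functions. However, Lemmas \ref{lem:basic} and \ref{lem:mass} hold for all kernels of \cite{LSW}, for which only the decay \eqref{decay} is available. For exact data, the $k$ nearest sites contribute at most $Ck^{1/d+1/2}h^{1-d}$ to the integral in Lemma \ref{lem:mass}, by Lemma \ref{lem:basic}(3). Taking $r=Ck^{1/d+1/2}h$ in the last proof shows that their relative loss is at least $ck^{-1-d/2}$ for $1\le k\le cN^{2/(d+2)}$. So none of these kernels screens exponentially.
\end{remark}

The lower bound applies to the selection of individual sites. Linear combinations of the data do much better, even if they have to serve a whole ball of prediction points.

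\begin{theorem}[Prediction with Aggregated Data]\label{thm:aggregated}
Let Assumption \ref{ass:kernel} hold and let $X$ be an $(h,\rho)$-design. Let $m\in\N$, $z\in\overline\cD$ and $C_m\delta\le r\le r_0$. For every $n\in\N$, there are $n$ scalar linear combinations of the data with the following property. The predictive covariance $\widetilde K$, given these and the data in $B(z,r)$, satisfies
\[
\int_{\cD\cap B(z,r/2)}\tr\big(\widetilde K(x,x)-K_X(x,x)\big)dx\le C_mn^{-m}\delta^{2\tau}.
\]
\end{theorem}

\begin{proof}
In Lemma \ref{lem:difference}, use the right singular vectors of the first operator in Proposition \ref{prop:singular}. The integral is then at most $C_m\delta^{2\tau}\sum_{l>n}l^{-2m}$.
\end{proof}

\subsection{Error Analysis for Sparse Precision Matrices}

For a symmetric, positive definite $\widetilde\Theta\in\R^{dN\times dN}$, the Kullback--Leibler divergence of the law of the data from $\cN(0,\widetilde\Theta^{-1})$ is
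\[
\KL(\widetilde\Theta)=\tfrac12\big(\tr(\Sigma\widetilde\Theta)-dN-\log\det(\Sigma\widetilde\Theta)\big).
\]
Let $\KL_k$ be its infimum over all such $\widetilde\Theta$ with at most $kN$ nonzero $d\times d$ blocks, in arbitrary positions.

\begin{theorem}[Sparse Precision Matrices]\label{thm:precision}
Under Assumptions \ref{ass:kernel} and \ref{ass:design},
\[
c\,\frac Nk\le\KL_k\le C\,\frac Nk.
\]
\end{theorem}

\begin{proof}
For the lower bound, we use the duality behind Dempster's covariance selection \cite{Dempster}. Let $\Gamma=\{(x_i,x_j):\widetilde\Theta_{ij}\ne0\}$, which is symmetric and contains the diagonal. With $r$ from Proposition \ref{prop:sparse}, define a symmetric block matrix $W$ by
\[
W_{ij}=\frac\lambda k\,\frac{\Theta_{ij}}{|\Theta_{ij}|}\quad\mbox{if }(x_i,x_j)\in P_r\setminus\Gamma\mbox{ and }\Theta_{ij}\ne0,
\]
and $W_{ij}=0$ otherwise. Each block row has at most $Ck$ nonzero blocks, so that $\|W\|_2\le C\lambda$ and $|W|^2\le C\lambda^2N/k$. Moreover, $\tr(W\widetilde\Theta)=0$, while case (b) of Proposition \ref{prop:sparse} gives $\tr(W\Theta)\ge cN/k$.

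Put $H=\Theta^{1/2}W\Theta^{1/2}$ and $V=\Sigma^{1/2}\widetilde\Theta\Sigma^{1/2}$. By Lemma \ref{lem:basic}(1),
\[
\|H\|_2\le C,\qquad|H|^2\le CN/k,\qquad\tr H\ge cN/k,\qquad\tr(HV)=0.
\]
If $t>0$ and $t\|H\|_2\le1/2$, then $(I+tH)V$ has positive eigenvalues. Applying $s\ge1+\log s$ to these, we obtain
\[
\tr V=\tr((I+tH)V)\ge dN+\log\det(I+tH)+\log\det V.
\]
Hence $2\KL(\widetilde\Theta)\ge\log\det(I+tH)\ge t\tr H-t^2|H|^2$. A small constant $t$ gives the lower bound.

For the upper bound, we use a block Vecchia approximation \cite{SCW}, ordered from coarse to fine as in \cite{Guinness,SKO}. Let $X_0=X$, and let $X_i$ be a maximal subset of $X_{i-1}$ with mutual distances at least $2^ih$. Then $X_i$ has fill distance at most $h_i=2^{i+1}h$, and every set between $X_i$ and $X_{i-1}$ is an $(h_i,8\rho)$-design. The corresponding quantities $\lambda_i,\delta_i$ from \eqref{scales} satisfy $\delta_i/h_i\le\delta/h$.

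Let $R=ck^{1/d}$ with a small constant $c$, put $r_i=Rh_i$, and let $J$ be the largest index with $r_J\le r_0$. By Assumption \ref{ass:design}, we have $J\ge0$ and $r_i\ge C\delta_i$ with a constant as large as we wish. The first block is $X_J$, which has at most $CR^d$ sites. For $i=J,\ldots,1$, we append the sites of $X_{i-1}\setminus X_i$ in at most $Cr_i^{-d}$ blocks, each contained in a ball $B(z,r_i/2)$ with $z\in\overline\cD$.

Let $Y$ be such a block, let $X'$ be the union of all earlier blocks, and let $S=X'\cap B(z,r_i)$. In the factorization of the density of the data, we condition the data on $Y$ only on those on $S$, rather than on those on $X'$. The product of the resulting factors is a centered Gaussian density. By the chain rule, $Y$ contributes
\[
\frac12\log\frac{\det(K_S(Y,Y)+\sigma^2I)}{\det(K_{X'}(Y,Y)+\sigma^2I)}
\le\frac{\tr\big(K_S(Y,Y)-K_{X'}(Y,Y)\big)}{2\lambda_{\min}(K_{X'}(Y,Y)+\sigma^2I)}
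\]
to the divergence. The numerator on the right is at most $C\lambda_i$, by Lemma \ref{lem:difference} and the second operator of Proposition \ref{prop:singular} for the design $X'$. The matrix in the denominator is a Schur complement of the covariance matrix of the data on $X'\cup Y$. By Lemma \ref{lem:basic}(1), its eigenvalues are at least $c\lambda_i$.

Thus every block contributes at most $C$, and the divergence is at most $C\sum_ir_i^{-d}\le CNR^{-d}$. Each of the at most $CNR^{-d}$ factors involves at most $CR^d$ sites. Hence the precision matrix has at most $CR^dN$ nonzero blocks, and $CR^d\le k$ if the constant in $R$ is small enough.
\end{proof}

Suppose that $N\to\infty$ with bounded mesh ratio and bounded noise, so that $\kappa/N\to0$. The theorem shows that the divergence can then stay bounded only if a fixed fraction of the $N^2$ blocks is nonzero.

Finally, a {\em Vecchia approximation with $k$ neighbors} orders the sites and conditions each observation on at most $k$ earlier ones. In the {\em maximin ordering}, each new site has maximal distance from the earlier ones.

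\begin{corollary}\label{cor:vecchia}
Under Assumptions \ref{ass:kernel} and \ref{ass:design}, the following statements hold for Vecchia approximations with $k$ neighbors.
\begin{enumerate}
\item There is one with divergence at most $CN/k$.
\item The maximin ordering with the $k$ nearest predecessors has divergence at least $cN/k$.
\item If $(k+1)^2\le c_0N$, then every one has divergence at least $cN/k^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The approximation in the last proof gives (1), after ordering the sites within each block. Any Vecchia approximation has a precision matrix with at most $(k+1)^2N$ nonzero blocks, which gives (3).

For (2), let $l_i$ be the distance of $x_i$ from its predecessors. These numbers are nonincreasing and at least $2h/\rho$, and the predecessors have fill distance at most $l_i+h\le Cl_i$. By \eqref{geometry}, the neighbors of $x_i$ lie within distance $Ck^{1/d}l_i$ of it. If $j<j'$ both occur in the factor of some $i\ge j'$, then $|x_j-x_{j'}|\le Ck^{1/d}l_{j'}$. As $x_1,\ldots,x_{j'}$ have mutual distances at least $l_{j'}$, there are at most $Ck$ such $j$ for each $j'$. After decreasing $c_0$, we can apply Theorem \ref{thm:precision} with $Ck$ in place of $k$.
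\end{proof}

\begin{remark}
For arbitrary orderings and neighbors, a gap remains between the first and third statements. We do not know whether a sparse triangular factor with a much denser product can improve on the order $N/k$.
\end{remark}

\end{document}
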